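# HOW MUCH SAFEGUARDED INERTIA DOES ACCELERATION NEED? SHARP BOUNDS FOR MIXED SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Zhan, Wen, Wang and Duan solve the mixed split feasibility problem with multi-step inertia whose displacement at step $n$ is at most $\varepsilon_n$. For bounded step sizes and nonincreasing $n\varepsilon_n$, we determine up to logarithmic factors the best worst-case rate that such a safeguard permits. The lower bound covers inertia of every depth and sign, and a weakly convergent one-step method attains it. The critical safeguard is $\varepsilon_n\sim c/(n\sqrt{\log n})$. There the optimal exponent of the squared residual is $\max\{1,16c^2/(R^2+8c^2)\}$, where $R$ bounds the initial distance to the solutions. On individual problems the guaranteed exponent jumps from $1$ to $2$ at the same order. For the original self-adaptive step with constant relaxation and a nonincreasing summable safeguard, planar examples show that no inertia of fixed depth improves the exponent $1$.

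**Keywords.** Lower complexity bound; Multi-step inertial algorithm; Split feasibility problem.

**2020 MSC.** 65K15, 90C25, 90C60.

## 1. Introduction

Let $C\subset\mathscr H$ and $Q_i\subset\mathscr H_i$ be nonempty closed convex subsets of real Hilbert spaces. Let $A_i:\mathscr H\to\mathscr H_i$ and $B_i:\mathscr H_i\to\mathscr K$ be bounded linear operators, and let $\bar y\in\mathscr K$. The mixed split feasibility problem (MSFP) of Reich et al. [16] is to
$$\text{find }x\in C\text{ with }A_ix\in Q_i\ (1\le i\le N)\text{ and }\sum_iB_iA_ix=\bar y .$$
We assume that the solution set $\Omega$ is nonempty. It is the zero set of the smooth convex function
$$F(x)=\tfrac12\operatorname{dist}^2(x,C)+\tfrac12\sum_i\operatorname{dist}^2(A_ix,Q_i)+\tfrac12\Big\|\sum_iB_iA_ix-\bar y\Big\|^2 .$$

Gong et al. [7] combined the multi-step inertia of Liang [11] with a self-adaptive step of the type used in [12]. Their Algorithm 2 is
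$$y_k=x_k+\sum_{i=0}^{q-1}\Delta_{i,k}d_{k-i},\qquad x_{k+1}=y_k-\gamma_k\nabla F(y_k),\qquad d_k:=x_k-x_{k-1},\tag{1.1}$$
where
$$|\Delta_{i,k}|\le\min\Big\{\frac{k-1}{k+\beta-1},\ \frac{\varepsilon_k}{\sum_{j=0}^{q-1}\|d_{k-j}\|}\Big\},\qquad\beta\ge3,\tag{1.2}$$
$$\gamma_k=\rho_k\frac{2F(y_k)}{\|\nabla F(y_k)\|^2},\qquad\rho_k\in[\rho_-,\rho_+]\subset(0,2).\tag{1.3}$$
They prove weak convergence when $\sum\varepsilon_k<\infty$, and strong convergence for a viscosity variant, their Algorithm 3. Their estimate (3.8), together with (2.3) below, gives $\sum F(y_k)<\infty$. Thus the best residual $F$ after $n$ steps is $o(1/n)$. Throughout, we start from rest: $x_{-q}=\dots=x_0=y_0$.

The first bound in (1.2) is the coefficient that gives the rate $O(1/n^2)$ for the step $1/L$, where $L$ is a Lipschitz constant of $\nabla F$ [4, 6, 15]. We ask how much of this acceleration survives the second bound. Put
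$$S(m,n)=\sum_{k=m+1}^n\varepsilon_k,\qquad \Phi_n=\min\Big\{\frac1n,\ \max_{1\le m\le n}\frac1{m^2}\exp\Big(-\frac{4S(m,n)^2}{R^2}\Big)\Big\}.\tag{1.4}$$
Call the safeguard *regular* if $k\varepsilon_k$ is positive and nonincreasing for $k\ge1$. Our results are the following.

- For bounded steps, a regular safeguard and initial distance at most $R$, the optimal worst-case residual is $LR^2\Phi_n$, up to powers of $\log n$. Depth $q=1$ attains it (Theorems 3.1 and 3.2).
- Under the same assumptions on the steps and the safeguard, the rate $n^{-2+o(1)}$ is attainable on every individual problem if $\liminf n\varepsilon_n\sqrt{\log n}>0$. Otherwise one problem holds every method to $n^{-1-o(1)}$ infinitely often (Theorem 3.3).
- For the step (1.3) with constant relaxation, safeguards $O(n^{-\nu})$ with $\nu>1/2$ do not improve the exponent $1$ (Theorem 3.4).

Attouch and Cabot [3] give rates for general prescribed inertial coefficients. The classical lower bound $n^{-2}$ [14] takes no account of a safeguard. Our examples borrow from that theory the successive disclosure of coordinates and the smoothing of a maximum of affine functions [9, 14].

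Our use of many orthogonal scales to force a long path is closest to that of Gupta, Balakrishnan and Ramdas [8]. They showed that the worst-case path length of gradient descent on quadratics with condition number $\kappa$ has order $\sqrt{\log\kappa}$ in high dimension. Movement lower bounds also appear in [5, 13], and Ryu [17] constructed a Nesterov flow of infinite length. He et al. [10] proved tightness of the rate $1/n$ for the Polyak step without inertia, using a zigzag orbit that is unstable for the classical step. Theorem 3.4 uses a stable zigzag. To our knowledge, these works do not give the trade-off (1.4).

## 2. Preliminaries

**Lemma 2.1.** *Let $\nabla F$ be $L$-Lipschitz, $p\in\Omega$ and $y^+=y-\nabla F(y)/L$. For all $y,z$,*
$$\langle\nabla F(y),y-p\rangle\ge2F(y),\tag{2.1}$$
$$F(y^+)+\tfrac L2\|y^+-z\|^2\le F(z)+\tfrac L2\|y-z\|^2,\tag{2.2}$$
$$\|\nabla F(y)\|^2\le2L\big(F(y)-F(y^+)\big),\qquad\big|\sqrt{F(y)}-\sqrt{F(z)}\big|\le\sqrt{L/2}\,\|y-z\|.\tag{2.3}$$

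Inequality (2.1) is [7, (3.2)], and (2.2) follows from [4, Lemma 2.3] and convexity. Taking $z=y$ gives the first part of (2.3). The second part follows from the first and the descent lemma.

After a translation we may start at the origin. Let $\mathcal P(L,R)$ be the class of MSFPs with $L$-Lipschitz $\nabla F$ and $\operatorname{dist}(0,\Omega)\le R$.

**Definition 2.2.** Let $\Gamma\ge1$. A *$\Gamma$-run* is a pair of sequences with $x_0=0$ and
$$y_k\in\operatorname{span}\{\nabla F(y_j):j<k\},\qquad\|y_k-x_k\|\le\varepsilon_k,\qquad x_{k+1}=\kappa_k\big(y_k-\gamma_k\nabla F(y_k)\big),$$
where $0\le\kappa_k\le1$ and $0\le\gamma_k\le\Gamma/L$.

All choices may depend on the problem. The definition includes (1.1)–(1.2) for every $q$ and all steps in $[0,\Gamma/L]$, for instance (1.3) truncated at $\Gamma/L$. The factor $\kappa_k$ also covers Algorithm 3 of [7] with such steps and a contraction $x\mapsto\vartheta x$, $0\le\vartheta<1$.

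A *staircase* is a finite or infinite list of slopes $a_j\in(0,1]$ and lengths $\ell_j>0$ whose levels $v_j=a_j\ell_j$ satisfy
$$(1+a_j^2)v_{j+1}\le v_j,\qquad\text{with }\sum\ell_j^2<\infty .$$
It defines an MSFP on $\mathbb R^d$ or $\ell^2$ by $N=1$, $C=\mathscr H$, $B_1=0$, $\bar y=0$, $A_1x=(x,0)$ and
$$Q_1=\{(z,t):t\ge0,\ t\ge a_j(\ell_j-z_j)\text{ for all }j\}.$$
This problem belongs to $\mathcal P(1,(\sum\ell_j^2)^{1/2})$.

**Lemma 2.3.** *On a staircase, let $y$ be finitely supported, let $g=-\nabla F(y)$, and let $t$ be the last coordinate of $P_{Q_1}(y,0)$. Then*
$$g_j=(\ell_j-y_j-t/a_j)_+,\qquad\sum_jg_j/a_j=t,\qquad a_j(\ell_j-y_j)\le(1+a_j^2)t.\tag{2.4}$$
*If $y_i=0$ for all $i\ge j$, then $g_i=0$ for all $i>j$, and $F(y)\ge v_j^2/8$.*

*Proof.* Minimizing over $z$ first gives
$$2F(y)=\min_{t\ge0}\Big\{t^2+\sum_j(\ell_j-y_j-t/a_j)_+^2\Big\}.$$
The case $y\in\Omega$ is trivial. Otherwise the minimizer is positive, and only finitely many terms are nonzero near it. Differentiation gives the two identities. They imply $g_j\le a_jt$, and hence the inequality in (2.4).

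If $y_i=0$ for $i\ge j$, then $t\ge v_j/(1+a_j^2)$. Thus $t\ge v_i$ for $i>j$, and $F(y)\ge t^2/2\ge v_j^2/8$. □

## 3. Main results

We first give the method that attains (1.4). It takes $q=1$ and adds to (1.2) a quadratic test of Alvarez–Attouch type [2].

---

**Algorithm A**

**Step 1.** Set $x_{-1}=x_0=0$, $\theta_0=0$ and $k=0$.

**Step 2.** If $k\ge1$, put
$$\theta_k=\min\Big\{\frac{k-1}{k+\beta-1},\ \frac{\varepsilon_k}{\|d_k\|},\ \frac{F(x_k)}{4L\|d_k\|^2}\Big\},$$
omitting the last two entries if $d_k=0$. Compute $y_k=x_k+\theta_kd_k$ and $x_{k+1}=y_k-\nabla F(y_k)/L$.

**Step 3.** Increase $k$ by one and return to Step 2.

---

Algorithm A is a $1$-run. It uses neither $R$ nor the final time $n$.

**Theorem 3.1.** *Let the safeguard be regular. On every problem in $\mathcal P(L,R)$, Algorithm A converges weakly to a solution, and*
$$F(x_n)\le C\,LR^2\,\Phi_n\log^6n\qquad(n\ge2),$$
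*where $C$ depends only on $\varepsilon_1/R$ and $\beta$.*

*Proof.* Rescale so that $L=R=1$, and put $K=\varepsilon_1$. Constants below depend only on $K$ and $\beta$. For $p\in\Omega$, write
$$f_k=F(x_k),\qquad e_k=f_k+\tfrac12\theta_k^2\|d_k\|^2,\qquad\delta_k=e_{k-1}-e_k,$$
$$b_k=\tfrac12\|x_{k-1}-p\|^2-\tfrac12\|x_k-p\|^2 .$$

**Claim 1.** *We have*
$$\delta_k\ge\tfrac12(1-\theta_k^2)\|d_k\|^2,\qquad b_{k+1}\ge\theta_kb_k+s_k,\tag{3.1}$$
*where $s_k:=F(y_k)+f_{k+1}-\theta_k\|d_k\|^2\ge e_k/7$.*

The first inequality is (2.2) with $y=y_{k-1}$ and $z=x_{k-1}$. For the second, expand
$$\tfrac12\|y_k-p\|^2=\tfrac12\|x_k-p\|^2-\theta_kb_k+\tfrac12(\theta_k+\theta_k^2)\|d_k\|^2,$$
and note that (2.1) and (2.3) give
$$\tfrac12\|x_{k+1}-p\|^2\le\tfrac12\|y_k-p\|^2-F(y_k)-f_{k+1}.$$
Finally, $\theta_k\|d_k\|^2\le f_k/4$. This gives $e_k\le9f_k/8$ and, by (2.3), $F(y_k)\ge(1-8^{-1/2})^2f_k$. Hence $s_k\ge e_k/7$.

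Since $b_0=0$, all $b_k$ are nonnegative. So $\{x_k\}$ is Fejér monotone with respect to $\Omega$. From now on take $p=P_\Omega(0)$. Then $\sum b_k\le1/2$, and monotonicity of $e_k$ gives
$$f_n\le e_n\le7/(2n).\tag{3.2}$$
By weak lower semicontinuity of $F$, every weak cluster point lies in $\Omega$. Fejér monotonicity then gives weak convergence.

Let $n$ be large and put $\Lambda=\log n$. Let $m$ be the last index in $[1,n]$ with $e_m\le\Lambda^6/m^2$. Since $e_k\le e_0\le1/2$, we have $m\ge\lfloor\Lambda^3\rfloor$. Suppose for now that $m<n$. Then
$$D:=\log(e_m/e_n)\le2\Lambda,\qquad\varepsilon_k\le K\sqrt{e_k}/\Lambda^3\le K/\Lambda^3\quad(m<k\le n).\tag{3.3}$$
Call $k\in(m,n]$ *good* if $k<n$, $\delta_k\le e_k/\Lambda$ and $\delta_{k+1}\le e_{k+1}/\Lambda$. An index with $\delta_k>e_k/\Lambda$ contributes at least $1/(2\Lambda)$ to $D$. So only $O(\Lambda^2)$ indices are not good, and their $\varepsilon_k$ sum to $O(1/\Lambda)$.

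**Claim 2.** *There is $\lambda=2-O(1/\Lambda)$ such that every good $k$ satisfies*
$$s_k\ge\lambda e_k,\qquad\log\frac1{\theta_k}\le\frac{\delta_k}{\varepsilon_k^2}+\frac\beta{k-1}.$$

By (3.1),
$$\theta_k\|d_k\|^2\le\tfrac12(1+\theta_k^2)\|d_k\|^2\le\varepsilon_k^2+\delta_k=O(e_k/\Lambda).$$
By (2.3) and (3.3), each of $f_k$, $F(y_k)$ and $f_{k+1}$ equals $e_k(1+O(1/\Lambda))$. This proves the first inequality. It also shows that the third entry defining $\theta_k$ is inactive.

If the first entry is active, then $\log(1/\theta_k)\le\beta/(k-1)$. If the second is active, then $\log(1/\theta_k)\le\frac12(\theta_k^{-2}-1)\le\delta_k/\varepsilon_k^2$.

**Claim 3.** *If $\varrho>0$ and $\sum_{k>m}b_k\le\varrho^2/2$, then*
$$2S(m,n)\le\varrho\sqrt{D+C}+C/\Lambda.\tag{3.4}$$

Fix $G>0$ and put
$$r_k=\frac{b_k}{G\varepsilon_{k-1}},\qquad w_k=\frac{\varepsilon_k^2}{\lambda e_k},\qquad U(r)=-\tfrac12(2-r)_+^2 .$$
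On $[0,\infty)$, the function $U$ is concave and nondecreasing, $|U|\le2$, and $2-r\le U'(r)\le1/r$.

Let $k$ be good. Since $\varepsilon_k\le\varepsilon_{k-1}$, Claims 1 and 2 give $r_{k+1}\ge\theta_kr_k+\varepsilon_k/(Gw_k)$. Therefore
$$(2-r_{k+1})\frac{\varepsilon_k}{Gw_k}\le U(r_{k+1})-U(\theta_kr_k)\le U(r_{k+1})-U(r_k)+\log\frac1{\theta_k}.$$
By Claim 2,
$$2\varepsilon_k\le\frac{b_{k+1}}G+G\Big[\frac{\delta_k}{\lambda e_k}+\frac{\beta w_k}{k-1}+w_k\big(U(r_{k+1})-U(r_k)\big)\Big].\tag{3.5}$$
We sum the three terms in brackets over good $k$.

- Since $\delta_k/e_k\le(1+1/\Lambda)\log(e_{k-1}/e_k)$, the first sum is at most $D/2+O(1)$.
- Since $w_k=O(\Lambda^{-6})$ on $(m,n]$, the second sum is $O(1)$.
- Adding the remaining indices of $(m,n]$ changes the third sum by $O(\Lambda^{-4})$. Also $w_k-w_{k-1}\le w_k\log(e_{k-1}/e_k)$, so $w$ has total variation $O(\Lambda^{-5})$ on $(m,n]$. Summation by parts shows that the third sum is $O(1)$.

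Thus $2S(m,n)\le\varrho^2/(2G)+G(D+C)/2+C/\Lambda$. Optimizing $G$ proves (3.4).

Take $\varrho=1$. Then $4S(m,n)^2\le D+O(1)$, that is,
$$e_n\le C\Lambda^6m^{-2}\exp\big(-4S(m,n)^2\big).$$
This also holds if $m=n$. Together with (3.2), it proves the theorem for large $n$. Since $\Phi_n\ge n^{-2}$, the remaining $n$ are absorbed in $C$. □

The next theorem shows that no inertial rule with bounded steps does better, apart from logarithmic factors. In particular, the constant $4$ in (1.4) is exact.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that the following hold for all $L,R>0$, $\Gamma\ge1$ and $n\ge2$.*

*(i) If the safeguard is regular, there is a finite-dimensional problem in $\mathcal P(L,R)$ on which every $\Gamma$-run satisfies*
$$\min_{k\le n}F(x_k)\ge\frac{c\,LR^2\,\Phi_n}{\Gamma\log^3n}.$$

*(ii) For an arbitrary nonnegative safeguard, put $B=S(1,n)/R$. There is a finite-dimensional problem in $\mathcal P(L,R)$ on which every $\Gamma$-run satisfies*
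$$\min_{k\le n}F(x_k)\ge\frac{c\,LR^2e^{-4B^2}}{\Gamma(1+B^2)^3\,n}.$$

*Proof.* Multiplying $A_1$ and $Q_1$ by $\sqrt L$ reduces the proof to $L=1$. Fix an integer $m\in[1,n]$, a real $\mu\ge m$, and an integer $H\ge18+2S(m,n)^2/R^2$. Put $H'=H-9$ and assume one of the following:

(a) $\mu^2\ge n$;

(b) the safeguard is regular and $\mu^2e^{2H'}\ge n$.

Set
$$r=1-\frac1H,\qquad J=H^2+1,\qquad\ell=\frac R{H+1},\qquad a^2=\frac1{32\Gamma H\mu^2}.$$
Define a *block* with two parts. The first has $m$ coordinates, with slope $m^{-1/2}$ and levels $a\ell(1+1/m)^m,\dots,a\ell(1+1/m)$. The second has $J$ coordinates, with length $\ell$ and slopes $a,ar,\dots,ar^{J-1}$. The first part delays access to the second, and the second forces a long path.

The block is a staircase because $1+a^2\le1/r$. Its first level is at most $ea\ell\le R/\mu$. Its squared lengths sum to at most
$$(e^2a^2m^2+J)\ell^2\le(H^2+2)\ell^2\le R^2 .$$
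We shall prove that, on *any* staircase containing this block as consecutive coordinates, every $\Gamma$-run satisfies
$$\min_{k\le n}F(x_k)\ge\frac{c\,R^2e^{-2H}}{\Gamma H^3\mu^2}.\tag{3.6}$$

Label the coordinates of the second part $1,\dots,J$, so that $a_j=ar^{j-1}$ and $v_j=a_j\ell$. Let $\tau_j$ be the first $k$ for which $\nabla F(y_k)$ is nonzero in coordinate $j$ or a later one. For $k\le\tau_j$, both $x_k$ and $y_k$ vanish from coordinate $j$ on. By Lemma 2.3, at most one new coordinate is disclosed per step. Hence $\tau_1\ge m$, and the finite $\tau_j$ increase strictly.

If $\tau_J>n$, Lemma 2.3 gives $F(x_k)\ge v_J^2/8$ for $k\le n$. Since $r^{H^2}\ge e^{-H-1}$, this is (3.6). Suppose therefore that $\tau_J\le n$. Put
$$Y^j=y_{\tau_j},\qquad T_j=\sum_{i=1}^{j-1}r^{j-1-i}\min\{Y^j_i,\ell\}.$$

**Claim 1.** *We have $0\le T_j\le\ell H$ and $(1-r)T_j\ge\ell\big(\frac r{1+r}-r^{j-1}\big)$.*

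At $Y^j$ we have $g_j>0$ and $Y^j_j=0$, so $t<v_j$. By (2.4) and $1+a_i^2\le1/r$,
$$Y_i^j\ge\ell(1-r^{j-1-i})\ge0\qquad(1\le i<j).\tag{3.7}$$
The claim follows by summing geometric series.

**Claim 2.** *For $1\le j<J$,*
$$T_{j+1}-rT_j\le\frac{S(\tau_j,\tau_{j+1})}{\sqrt{1-r^2}}+4\Gamma\ell a_j^2\tau_{j+1}.\tag{3.8}$$

Let $\chi_i$ be the projection of $\mathbb R$ onto $[\ell(1-2r^{j-i})_+,\ell]$, and put
$$\Psi(x)=\sum_{i=1}^jr^{j-i}\chi_i(x_i).$$
By (3.7), $\Psi(Y^j)=rT_j$. Clearly $\Psi(Y^{j+1})\ge T_{j+1}$. We bound the increase of $\Psi$ under each operation of the run.

An inertial move raises $\Psi$ by at most $\varepsilon_k/\sqrt{1-r^2}$, by the Cauchy–Schwarz inequality.

Multiplication by $\kappa_k$ does not raise $\Psi$, because each $\chi_i$ is nondecreasing and constant on $(-\infty,0]$.

Consider a gradient move $y\mapsto y+\gamma g$. If $t\le4v_j$, then (2.4) bounds the increase by
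$$\Gamma\sum_{i=1}^jr^{j-i}g_i=\Gamma a_j\sum_{i=1}^jg_i/a_i\le\Gamma a_jt\le4\Gamma\ell a_j^2 .$$
If $t>4v_j$, then every $i\in[1,j]$ with $g_i>0$ satisfies
$$y_i+\gamma g_i\le\ell-t/a_i+\Gamma a_it\le\ell-t/(2a_i)\le\ell(1-2r^{j-i}),$$
so $\Psi$ is unchanged. Summing from time $\tau_j$ to time $\tau_{j+1}$ proves (3.8).

Call $j<J$ *slow* if $4\Gamma a_j^2\tau_{j+1}>1/(2H)$. Let $i-1$ be the last slow index, with $i=1$ if there is none. Put $u=(i-1)/H$.

**Claim 3.** *We have*
$$S(\tau_i,\tau_J)\ge R\,(H-u-8)/\sqrt{2H}.\tag{3.9}$$

Sum (3.8) over $i\le j<J$. By Claim 1, the left side is
$$T_J-T_i+(1-r)\sum_{j=i}^{J-1}T_j\ge\ell(J-i)\frac{1-1/H}2-2\ell H .$$
The gradient terms total at most $\ell(J-i)/(2H)$. Since $J-i=H(H-u)$, we get
$$S(\tau_i,\tau_J)\ge\sqrt{1-r^2}\,\frac{\ell H}2\,(H-u-6).$$
If $H-u\le6$, then (3.9) is trivial. Otherwise it follows from $\sqrt{1-r^2}\ge r\sqrt{2/H}$, $\ell H\ge rR$ and $r^2\ge1-2/H$.

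**Claim 4.** *The safeguard contradicts (3.9).*

Since $H'^2\ge H(H-18)$, we have $S(m,n)\le RH'/\sqrt{2H}$. This contradicts (3.9) if $i=1$. If $i\ge2$, the slowness of $i-1$ gives
$$n\ge\tau_i>4\mu^2r^{-2(i-2)}\ge4\mu^2e^{2u-2/H}>e\,\mu^2e^{2u}.$$
This is impossible under (a). Under (b) it forces $u<H'$ and
$$\log\tau_i\ge1+(1-u/H')\log m+(u/H')\log n .$$
The harmonic numbers $h_k\in[\log k,1+\log k]$ therefore satisfy
$$h_n-h_{\tau_i}\le(1-u/H')(h_n-h_m).$$
By regularity, the average of $k\varepsilon_k$ with weights $1/k$ is no larger on $(\tau_i,n]$ than on $(m,n]$. Hence
$$S(\tau_i,n)\le(1-u/H')S(m,n)\le R(H-u-9)/\sqrt{2H},$$
which again contradicts (3.9). This proves (3.6).

For (i), let $m$ attain the maximum in (1.4). Take $\mu=m$ and
$$H=18+\big\lceil\max\{2S(m,n)^2/R^2,\ \tfrac12\log(n/m^2)\}\big\rceil .$$
Then (b) holds and $e^{-2H}/m^2\ge e^{-38}\Phi_n$. The maximum in (1.4) is at least $n^{-2}$, so $H\le19+\log n$. Now apply (3.6) to the block alone.

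For (ii), take $m=1$, $\mu=\sqrt n$ and $H=18+\lceil2B^2\rceil$, and use (a). □

The problem in Theorem 3.2 depends on $n$. When the problem is fixed first, the intermediate exponents disappear.

**Theorem 3.3.** *Let the safeguard be regular, and put $\eta=\liminf_k k\varepsilon_k\sqrt{\log k}$.*

*(i) If $\eta>0$, then Algorithm A satisfies $F(x_n)\le n^{-2+o(1)}$ on each problem in $\mathcal P(L,R)$.*

*(ii) If $\eta=0$, then for all $L,R>0$ and $\Gamma\ge1$ there are one problem in $\mathcal P(L,R)$ on $\ell^2$ and times $n_s\to\infty$ such that every $\Gamma$-run satisfies $\min_{k\le n_s}F(x_k)\ge n_s^{-1-o(1)}$.*

*Proof.* (i) Use the notation of Theorem 3.1. The index $m=m(n)$ tends to infinity and $\sum b_k<\infty$, so (3.4) holds with $\varrho\to0$. Hence $S(m,n)=o(\sqrt{\log n})$, which is trivially true when $m=n$. Regularity gives
$$S(m,n)\ge n\varepsilon_n\big(\log(n/m)-1\big).$$
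Since $\eta>0$, it follows that $\log(n/m)=o(\log n)$. Thus $e_n\le e_m\le\Lambda^6/m^2=n^{-2+o(1)}$.

(ii) Let $L=1$. For $s\ge1$, choose $m_s\ge e^{s^2}$ with $m_s\varepsilon_{m_s}\sqrt{\log m_s}\le4^{-s}$. Put $n_s=m_s^2$ and $R_s=2^{-s}R$. By regularity, $S(m_s,n_s)\le4^{-s}\sqrt{\log m_s}$.

Form the block of Theorem 3.2 with radius $R_s$, $\mu=m=m_s$ and
$$H_s=18+\lceil2S(m_s,n_s)^2/R_s^2\rceil=o(\log n_s).$$
Condition (a) holds. Choose the $m_s$ successively so large that $R_s/m_s$ is at most half the last level of the preceding block. The blocks then concatenate to a staircase with squared lengths summing to at most $R^2$. Apply (3.6) to each block. □

The step (1.3) need not be bounded, so it requires a separate example.

**Theorem 3.4.** *Let $q\ge1$, $\nu\in(1/2,1]$ and $\varepsilon_k=O(k^{-\nu})$. Suppose that*
$$(1-\rho_-)\max\{\rho_+,\ \rho_+/(2-\rho_+)\}<\rho_- .\tag{3.10}$$
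*Then there are an MSFP on $\mathbb R^2$, a starting point and $c>0$ such that every sequence satisfying (1.1)–(1.3) from rest has*
$$F(x_k)\ge c\,(k+1)^{-2\nu}\qquad\text{for all }k\ge0 .$$

Condition (3.10) holds for every constant relaxation in $(0,2)$, and whenever $\rho_-\ge1$.

*Proof.* Choose $u_+>\max\{\rho_+,\rho_+/(2-\rho_+)\}$ with $(1-\rho_-)u_+<\rho_-$, and put
$$u_-=\tfrac12\min\{\rho_-,\ \rho_--(1-\rho_-)u_+\}.$$
The maps $u\mapsto\rho(1+u)-u$, for $\rho\in[\rho_-,\rho_+]$, send $I=[u_-,u_+]$ into a compact subset of its interior.

Put $\lambda=\sqrt{u_-}/2$ and $P=2\nu/(2\nu-1)\ge2$. For small $\sigma>0$, define
$$\varphi(\xi)=\sigma\int_0^\xi\min\{1,s_+\}^{P-1}ds,\qquad Q_1=\{(\zeta,\omega,t):t\ge\varphi(\zeta)+\lambda|\omega|\}.$$
Take $N=1$, $A_1(\xi,w)=(\xi,w,0)$, $C=\mathbb R^2$, $B_1=0$ and $\bar y=0$. Dilating $Q_1$, the starting point and the safeguard by a common factor dilates the iterates. We may therefore assume $\varepsilon_k\le(\sigma^2/P)(k+1)^{-\nu}$.

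Constants in $O(\cdot)$ below are independent of $\sigma$ and $k$. For $\xi>0$, we have $\varphi(\xi)\le\sigma\xi$ and
$$\varphi(\xi)\ge\frac\sigma P\min\{1,\xi\}^P,\qquad\varphi(\xi)\varphi'(\xi)\le\sigma^2\min\{\xi,\xi^{2P-1}\}.\tag{3.11}$$
Moving $\xi$ by $O(\sigma\xi)$ changes $\varphi$ and $\varphi'$ by factors $1+O(\sigma)$.

**Claim 1.** *Let $y=(\xi,w)$, with $\xi>0$ and $u:=\lambda|w|/\varphi(\xi)\in[u_-/2,2u_+]$. Then $F(y)\ge\varphi(\xi)^2/O(1)$. Moreover, up to a factor $1+O(\sigma)$ in each coordinate, the step (1.3) is*
$$\gamma\nabla F(y)=\rho(1+u)\varphi(\xi)\,\big(\varphi'(\xi)/\lambda^2,\ \operatorname{sgn}(w)/\lambda\big).$$

By the intermediate value theorem, there are $\zeta\in(0,\xi)$ and $t>0$ with
$$\zeta=\xi-t\varphi'(\zeta),\qquad(1+\lambda^2)t=\varphi(\zeta)+\lambda|w| .$$
Since $u>\lambda^2$, the number $\omega=w-\lambda t\operatorname{sgn}w$ has the sign of $w$. So $(\zeta,\omega,t)$ lies on the boundary of $Q_1$. The difference
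$$(\xi,w,0)-(\zeta,\omega,t)=t(\varphi'(\zeta),\lambda\operatorname{sgn}w,-1)$$
is an outward normal there. Hence
$$\nabla F(y)=t(\varphi'(\zeta),\lambda\operatorname{sgn}w),\qquad2F(y)=t^2(1+\lambda^2+\varphi'(\zeta)^2).$$
Finally, $\xi-\zeta=O(\sigma\xi)$, so $(1+\lambda^2)t=(1+u)\varphi(\xi)(1+O(\sigma))$. Substitution proves the claim.

Write $x_k=(\xi_k,w_k)$ and $u_k=\lambda|w_k|/\varphi(\xi_k)$. Start with $\xi_0=1$ and $u_0=u_+$, and put $M=4(1+u_+)/\lambda^2$.

**Claim 2.** *If $\sigma$ is small, then for every $k$,*
$$\xi_k>0,\qquad\xi_k^{2-2P}\le k+1,\qquad u_k\in I,$$
*and for $1\le j\le k$,*
$$w_jw_{j-1}<0,\qquad|\xi_j-\xi_{j-1}|\le M\varphi(\xi_{j-1})\varphi'(\xi_{j-1}).$$

Assume this for $k$. Since $P/(2P-2)=\nu$, (3.11) gives
$$\varphi(\xi_k)\ge(\sigma/P)(k+1)^{-\nu}\ge\varepsilon_k/\sigma .\tag{3.12}$$
So $\|y_k-x_k\|\le\sigma\varphi(\xi_k)$, and Claim 1 applies at $y_k$ with $u=u_k+O(\sigma)$.

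For $k\ge1$, the alternating signs give $\|d_k\|\ge|w_k|\ge u_-\varphi(\xi_k)/\lambda$. Thus (1.2) forces $|\Delta_{i,k}|=O(\sigma)$. For $k=0$ there is no inertia. By the induction hypothesis and (3.11), the last $q$ increments of $\xi$ are $O(\varphi(\xi_k)\varphi'(\xi_k))$. Adding the inertial and gradient moves, we obtain
$$|\xi_{k+1}-\xi_k|\le(M/2+O(\sigma))\,\varphi(\xi_k)\varphi'(\xi_k)\le M\varphi(\xi_k)\varphi'(\xi_k).$$
By (3.11), $\xi_{k+1}>0$ and $\xi_{k+1}^{2-2P}-\xi_k^{2-2P}=O(\sigma^2)$, which is at most $1$. Claim 1 also shows that $w$ changes sign and that
$$u_{k+1}=\rho_k(1+u_k)-u_k+O(\sigma)\in I .$$
This closes the induction. Claim 1 at $x_k$ and (3.12) prove the theorem. □

## 4. Examples

Let $V_n$ be the supremum over $\mathcal P(L,R)$ of $F(x_n)$ for Algorithm A. By Theorems 3.1 and 3.2, no method producing $\Gamma$-runs improves $V_n$ by more than a factor $O(\log^9n)$, for a fixed regular safeguard and fixed $\Gamma$.

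**Corollary 4.1.** *Let $\varepsilon_k=c/(k\log^\alpha(k+1))$, with $c>0$ and $\alpha\ge0$. Then $V_n=n^{-p+o(1)}$, and $p$ is optimal among methods producing $\Gamma$-runs, where:*

| Safeguard | Optimal worst-case exponent $p$ |
|---|---|
| $\alpha>1/2$ | $1$ |
| $\alpha=1/2$ | $\max\{1,\ 16c^2/(R^2+8c^2)\}$ |
| $0\le\alpha<1/2$ | $2$ |

*Proof.* If $\alpha>1/2$, then $S(1,n)=o(\sqrt{\log n})$, so $\Phi_n=1/n$ for large $n$. If $\alpha\le1/2$ and $m=n^t$, then, uniformly in $m$,
$$S(m,n)=\frac{c\,(1-t^{1-\alpha})}{1-\alpha}(\log n)^{1-\alpha}+O(1).$$
For $\alpha<1/2$, the maximum in (1.4) is therefore attained at $t=1-o(1)$. For $\alpha=1/2$, its exponent is
$$\min_{0\le t\le1}\Big\{2t+\frac{16c^2}{R^2}(1-\sqrt t)^2\Big\}=\frac{16c^2}{R^2+8c^2}.\qquad\square$$

At the critical order, the worst-case exponent exceeds $1$ exactly when $c>R/\sqrt8$. The safeguards with $1/2<\alpha\le1$ are not summable, yet they leave the exponent at $1$.

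The safeguard specified in the experiments of [7] is $\varepsilon_k=k^{-0.01}/(k+1)$. With bounded steps, Theorem 3.2(ii) gives a worst-case residual of order at least $1/n$. With the step (1.3) and any constant relaxation, Theorem 3.4 gives, for each $q$ and $\delta>0$, a planar problem with $F(x_n)\ge c\,n^{-1-\delta}$ for all $n\ge1$. The latter conclusion holds for every nonincreasing summable safeguard, since such a sequence is $O(1/k)$.

## 5. Concluding remarks

For bounded steps and regular safeguards, (1.4) gives the worst-case value of inertia up to logarithmic factors. Additional inertial terms and negative coefficients do not improve it. To accelerate Algorithm 2 of [7] in the setting of its experiments, it is not enough to relax summability to $O(1/k)$, and it is not enough to bound the step. Algorithm A changes both the safeguard and the step.

Some restriction on the steps is natural, because unbounded step sizes can accelerate gradient descent without inertia [1]. We have not determined the exact power of $\log n$. We also leave open the rate of the untruncated step (1.3) when the safeguard is summable but has sparse large terms, or when (3.10) fails.
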